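# Unbounded iterates and nonstationary limit points of a primal-dual interior-point method for nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griva, Shanno, Vanderbei and Benson proposed a primal-dual interior-point method and stated that, under assumptions on the problem alone, all its limit points are stationary for the constraint violation. We show that this is false. For every closed nowhere dense set $C$ outside a fixed ball, we construct a $C^\infty$ problem satisfying their assumptions, and initial data, for which the primal iterates are unbounded and accumulate exactly on $C$ and at one more point. All points of $C$ are infeasible and nonstationary. The remaining point is feasible but is not a KKT point. We also prove that some limit point is always stationary for the violation, and that a lower bound $c\|y\|^a$ on the penalty parameter, where $y$ is the multiplier vector, guarantees bounded primal iterates if and only if $a\ge1$.

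*Key words:* Interior-point method, primal-dual, counterexample, multiplier safeguards.

## 1. Introduction

Convergence theorems for nonconvex interior-point methods often assume that the iterates are bounded. The method of Griva, Shanno, Vanderbei and Benson [9] was designed to do without this assumption. It takes a regularized primal-dual Newton step when that step reduces the KKT residual, and otherwise descends on a penalty-barrier function with fixed multipliers. Theorem 1 of [9] states that every primal limit point is stationary for the constraint violation, and is a first-order point of the problem if it is feasible.

The classical failure of an interior-point method is due to Wächter and Biegler [14]; see also [5,13]. It concerns directions that satisfy the linearized constraints, a requirement that penalty methods such as [7,9] relax. Divergence of interior-point multipliers is studied in [10,13]. Augmented Lagrangian methods commonly keep the multipliers bounded [1] or small relative to the penalty parameter [3,8], and [11] gives an example showing the benefit of a safeguard. The method of [9] relies on the decrease of the residual instead. We know of no earlier example in which such a method has infeasible nonstationary limit points, or has unbounded iterates although all its merit functions have compact level sets.

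In this paper we give such an example, with an arbitrary closed nowhere dense set of nonstationary limit points outside a fixed ball (Theorem 1). The data are $C^\infty$, the objective is strongly convex, and linear independence of the active gradients fails at only one feasible point. The starting point and the initial penalty parameter are part of the construction. We then prove what remains true (Theorem 2). Some limit point is stationary for the violation. The primal iterates are bounded if the Mangasarian–Fromovitz condition holds on the whole feasible set, or if the penalty parameter grows at least linearly with the multipliers. By the example, "some" cannot be replaced by "every", no feasible point can be exempted, and no smaller power of the multipliers suffices.

Prescribing the iterates and interpolating the functions afterwards is a familiar technique (see e.g. [4,6]). The new ingredient is a Newton step that reduces the residual while making a multiplier much larger than the penalty parameter.

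## 2. Problem formulation

For twice continuously differentiable $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, consider

$$\min f(x)\quad\text{s.t.}\quad h(x)\ge0. \tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. The constraint violation is $V(x)=|\min\{h(x),0\}|$. A point is *stationary for the violation* if the gradient of $V^2$ vanishes there.

Let $w>0$ be the slacks and $y>0$ the multipliers, and put $p=(x,w)$ and $z=(p,y)$. Let $A$ be the Jacobian of $h$ and $H=\nabla^2f-\sum_l y_l\nabla^2h_l$. Products and quotients of vectors are componentwise. Define

$$\sigma=\nabla f-A^Ty,\qquad \rho=w-h(x),$$

$$\nu_\mu(z)=\max\{\|\sigma\|,\|\rho\|,\|wy-\mu\|\},\qquad \nu=\nu_0,$$

$$\mathcal L(p)=f(x)-\mu\sum_l\log w_l+y^T\rho+\frac\beta2|\rho|^2 .$$

The gradient of the penalty-barrier function $\mathcal L$ is

$$\nabla_x\mathcal L=\nabla f-A^T(y+\beta\rho),\qquad \nabla_w\mathcal L=y+\beta\rho-\mu/w. \tag{2}$$

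## 3. Assumptions

The assumptions of [9] are as follows.

**A1.** $f\ge\bar f$ on $\mathbb R^n$ for some constant $\bar f$.

**A2.** $\min_l h_l(x)\to-\infty$ as $|x|\to\infty$, and for some $C_0>0$ and all $x$,
$$\sqrt{\log(|\max_l h_l(x)|+1)}\le C_0-\min_l h_l(x).$$

**A3.** Every local minimizer of (1) satisfies linear independence of the active gradients (LICQ), strict complementarity and the second-order sufficient condition.

**A4.** For every $\mu>0$, the barrier function $B_\mu=f-\mu\sum_l\log h_l$ has a positive definite Hessian at each of its local minimizers.

**A5.** The Hessians of $f$ and of all $h_l$ are Lipschitz on $\mathbb R^n$.

The Mangasarian–Fromovitz condition (MFCQ) holds at a feasible point if no nontrivial nonnegative combination of the active gradients vanishes. It is not assumed unless stated.

## 4. Interior-point algorithm

We restate the algorithm of [9, Figure 1]. Its parameters are $0<\eta<1/2$, $0<\delta<q<1$, $\tau>0$ and $\lambda_0>0$. The direction solves

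$$\begin{aligned}(H+\lambda_pI)\Delta x-A^T\Delta y&=-\sigma,\\ y\Delta w+w\Delta y&=\mu-wy,\\ A\Delta x-\Delta w+\lambda_d\Delta y&=\rho.\end{aligned} \tag{3}$$

Let $D$ be diagonal with $D_l=(w_l/y_l+\lambda_d)^{-1}$, and let $N=H+A^TDA$. A *reset* is the sequence of assignments

$$r:=\nu(z),\quad \mu:=\min\{\delta r,r^2\},\quad r_\mu:=\nu_\mu(z),\quad \lambda_d:=\min\{r_\mu,1/\beta\}.$$

Initially $r,\mu,r_\mu$ are computed from $z^0$ in this way, $\beta=\beta_0\ge2m\mu$, $\lambda_d=\min\{r,1/\beta_0\}$ and $primal=0$. Let $j$ count the accepted points, with $\beta/0=\infty$. One iteration consists of the following steps.

1. Take $\lambda_p=0$ if $N\succeq\lambda_0I$, and otherwise choose $\lambda_p$ with $N+\lambda_pI\succeq\lambda_0I$. Solve (3). With $\kappa=\max\{0.95,1-r\}$, take the largest $\alpha_p,\alpha_d\le1$ such that $w+\alpha_p\Delta w\ge(1-\kappa)w$ and $y+\alpha_d\Delta y\ge(1-\kappa)y$. Put $\hat z=(p+\alpha_p\Delta p,\,y+\alpha_d\Delta y)$.
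2. (*Pure step.*) If $primal=0$, $\lambda_p=0$ and $\nu(\hat z)\le qr$, accept $z:=\hat z$, reset, and end the iteration.
3. Set $primal:=1$ and $\beta:=1/\lambda_d$. Backtrack until $\mathcal L(p+\alpha_p\Delta p)-\mathcal L(p)\le\eta\alpha_p\nabla\mathcal L(p)^T\Delta p$. Set $p:=p+\alpha_p\Delta p$.
4. End the iteration unless $\|\nabla\mathcal L(p)\|\le\min\{\tau\|\rho\|,\beta/j\}$ and $y+\beta\rho\ge\delta\mu/w$.
5. Put $\hat z=(p,y+\beta\rho)$. If $\nu_\mu(\hat z)>qr_\mu$, set $\beta:=2\beta$ and $\lambda_d:=1/\beta$. Otherwise accept $z:=\hat z$, set $r_\mu:=\nu_\mu(z)$ and $primal:=0$, and reset if $\nu(z)\le qr$.

Since we study limit points, the stopping tests are switched off and runs are infinite. Backtracking uses a fixed factor, and $\lambda_p$ is bounded whenever $N$ is. The text of [9] applies the definiteness test of Step 2 at $\hat z$ rather than at $z$. Our results hold for either reading.

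For $c,a>0$, the *safeguard* $S(c,a)$ replaces $\lambda_d$ by $\min\{\lambda_d,1/(c\|y\|^a)\}$ before Step 1. It ensures that $\beta\ge c\|y\|^a$ in Step 3.

## 5. Divergence analysis

Fix a closed nowhere dense set $C\subset\{|x|\ge3\}$. We start from $f(x)=\frac12|x+e_1|^2$ and the constraint vector $(0,0,g)$, where $g$ is $C^\infty$, equals $1$ for $|x|\le1/2$, and equals $2-|x|$ for $|x|\ge3/2$. At each iterate we assign a value, a Jacobian and Hessians to $h$. These are the *data* at that point.

The run consists of cycles $k=k_0,k_0+1,\dots$. In each cycle a pure step makes the multiplier of one of the first two constraints very large. A tiny decrease in the residual of that constraint then pays for a large violation of the third. Finally $\beta$ is doubled until the cycle can be repeated, with the first two constraints exchanged.

**The points.** Since $C$ is nowhere dense, there is an unbounded sequence of distinct points $X_i\in\{|x|>2\}\setminus C$ whose set of limit points is $C$. Surround them by disjoint closed balls in $\{|x|>2\}\setminus C$. Assign each $X_i$ as the *target* of its own cycle $k$, with $k$ so large that $|X_i|\le k$ and the ball has radius at least $k^{-5}$.

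The *slots* of cycle $k$ are the $k^2$ points that divide the segment from $e_1/k$ to $e_1/(k+1)$ into equal parts. For large $k_0$, the balls of radius $k^{-5}$ around the slots of all cycles are disjoint. A cycle with no assigned target uses a spare slot as its target.

**The states.** Put $\theta=q/2$ and $\varepsilon=\varepsilon_k=\theta^{2k}$. The symbols $O$, $o$, $\asymp$ (ratio between positive constants) and $\sim$ (ratio tending to 1) refer to $k\to\infty$. They are uniform over the states and steps considered, and $k_0$ is taken sufficiently large. Data in cycle $k$ are *small* if they differ from those of $(0,0,g)$ by $O(\varepsilon^{1/5})$.

A state is *standard for cycle $k$* if $x$ is the first slot and, after possibly exchanging the indices 1 and 2,

$$\begin{gathered}primal=0,\quad r=\varepsilon,\quad \mu=\varepsilon^2,\quad \lambda_d=1/\beta,\quad \beta\ge\varepsilon^{-k/4},\\ \rho=(-\varepsilon,\varepsilon,0),\quad w_1y_1=w_2y_2=\theta^{-2}\varepsilon^2,\quad w_3=1,\quad y_3=\theta^{-4}\varepsilon^2,\\ \tfrac12\le\varepsilon^{3/4}y_2/y_1\le2,\qquad \tfrac12\le\varepsilon^{-1/4}y_1/\beta\le4.\end{gathered} \tag{4}$$

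In particular, $\beta$ eventually exceeds every fixed power of $1/\varepsilon$. All resets below therefore leave $\lambda_d=1/\beta$.

**One step.** Write $d=\Delta x$ and $b=Ad$. The last two equations of (3) give

$$\Delta y=D(\mu/y-h-b),\qquad w+\Delta w=\frac{\mu-w\Delta y}{y},\qquad b=\rho+\Delta w-\frac{\Delta y}\beta. \tag{5}$$

For each $l$, any one of $b_l,\Delta y_l,\Delta w_l$ determines the other two. Put

$$u=y+D(\mu/y-h),\qquad E=u^Tb-\nabla f^Td.$$

**Lemma 1.** *Let $z,\beta,\mu$, the value $h(x)$, and vectors $d\ne0$ and $b$ be given. Let $A^0$ be the Jacobian of $(0,0,g)$, and assign*

$$A=A^0+(b-A^0d)d^T/|d|^2. \tag{6}$$

*Let $v$ be the component of $u_3\nabla g-\nabla f$ orthogonal to $d$. The Hessians can be assigned so that*

$$N=(EI+vd^T+dv^T)/|d|^2. \tag{7}$$

*If $E\ge\lambda_0|d|^2+|v||d|$, then $N\succeq\lambda_0I$, and Step 1 produces $\Delta x=d$ and (5). The assigned Hessians differ from those of $(0,0,g)$ by $O\big((1+y_3+|N|+|A^TDA|)/\max\{y_1,y_2\}\big)$.*

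**Proof.** Define $N$ by (7) and put $H=N-A^TDA$. For the index $l\in\{1,2\}$ with the larger multiplier, set $\nabla^2h_l=(\nabla^2f-y_3\nabla^2g-H)/y_l$. Leave the other two Hessians unchanged.

Eliminating $\Delta w$ and $\Delta y$ from (3) gives $N\Delta x=A^Tu-\nabla f$. By (6), the right side is $Ed/|d|^2+v=Nd$. The eigenvalues of $N$ are at least $(E-|v||d|)/|d|^2$. ∎

If $x$ is a slot and $d$ is parallel to $e_1$, then $A^0=0$ and $\nabla f$ is parallel to $d$. In this case, for any $\bar y$,

$$\bar y^Tb=\nabla f^Td\quad\Longrightarrow\quad \nabla f-A^T\bar y=0. \tag{8}$$

For the third constraint we always assign $h_3(x)=g(x)$ and choose

$$w_3+\Delta w_3=g(x)+\nabla g(x)^Td. \tag{9}$$

The right side is $1$ when $x$ is a slot. It lies in $[1,3]$ for a full step from a target to a slot.

Every state below will satisfy, for $l=1,2$,

$$\beta/y_l=O(\varepsilon^{-1/4}),\quad w_ly_l=O(\varepsilon^{3/2}),\quad |\rho_l|\asymp\varepsilon,\quad 1\le w_3\le3,\quad y_3\asymp\mu\asymp\varepsilon^2.$$

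Together with (5) and (9), these imply

$$\begin{gathered}w_l=O(1/\beta),\quad D_l\sim\beta,\quad \mu/y_l-h_l\sim\rho_l,\quad u_l-y_l\sim\beta\rho_l\qquad(l=1,2),\\ D_3,\ \Delta y_3=O(\varepsilon^2),\quad b_3=\nabla g^Td+O(1/\beta),\quad u_3=O(k\varepsilon^2),\quad v=O(k).\end{gathered} \tag{10}$$

The next lemma provides the pure step.

**Lemma 2.** *In a standard state, small data can be assigned at $x$ so that $\sigma=0$, $N\succeq\lambda_0I$, the point $\hat x$ of Step 1 is the second slot, and*

$$\hat y_1/\hat y_2\sim\varepsilon_{k+1}^{-3/4},\quad \hat y_1/\beta\asymp\varepsilon^{-5/4},\quad \hat w_1\hat y_1\asymp\varepsilon^{3/2},\quad \hat w_2\hat y_2\asymp\varepsilon^2,\quad \hat w_3=1,\quad \hat y_3=\varepsilon^2. \tag{11}$$

**Proof.** Let $R=y_2/y_1$, $R'=\varepsilon_{k+1}^{-3/4}$ and $t=R'/(R+R')$. By (4), $t$ is bounded away from 0 and 1. Choose $\Delta y_1=tRy_2=tR^2y_1$. Then (5) gives

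$$-\Delta w_1/w_1\sim tR^2\asymp\varepsilon^{-3/2},\qquad -b_1\sim\Delta y_1/\beta\asymp\varepsilon^{-5/4}.$$

Put $\alpha=(1-\varepsilon)w_1/|\Delta w_1|\asymp\varepsilon^{3/2}$, and choose $d$ so that $x+\alpha d$ is the second slot. Determine $b_2$ from $y^Tb=\nabla f^Td$. Then $\sigma=0$ by (8). Moreover,

$$b_2\sim-b_1/R\sim ty_2/\beta\asymp\varepsilon^{-1/2},$$

so $\Delta y_2\sim-ty_2$ and $\Delta w_2/w_2=O(1)$. Rule (9) gives $\Delta w_3=0$ and $y_3+\Delta y_3=\varepsilon^2$.

Since $\kappa=1-\varepsilon$, it follows that $\alpha_p=\alpha$ and $\alpha_d=1$. Thus $\hat w_1=\varepsilon w_1$, $\hat w_2\sim w_2$, $\hat y_1\sim tRy_2$ and $\hat y_2\sim(1-t)y_2$. This gives (11).

By (10),

$$E=(u-y)^Tb\sim\beta\rho_1b_1\asymp\beta\varepsilon^{-1/4}.$$

Here $v=0$ and $|d|=O(\varepsilon^{-3/2})$, so Lemma 1 applies. Since $|d|\ge k^{-5}/\alpha$, we have $A=O(k^5\varepsilon^{1/4})$. Both $N$ and $A^TDA$ are $O(k^{10}\beta\varepsilon^{1/2})$, while $y_2\asymp\beta\varepsilon^{-1/2}$. Hence the data are small. ∎

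**Lemma 3.** *Small data can be assigned at the remaining points of cycle $k$ so that the algorithm accepts the point $\hat z$ of Lemma 2, visits the target, and reaches a standard state for cycle $k+1$, provided the derivatives at that last point are those of Lemma 2. In all these steps $N\succeq\lambda_0I$ and there is no backtracking.*

**Proof.** From now on let $y=\hat y$, $r=\theta\varepsilon$ and $\mu=r^2$. Choose the integer $J$ with

$$1\le\varepsilon_{k+1}^{-1/4}\,y_2/(2^J\beta)<2. \tag{12}$$

By (11), $2^J\asymp\varepsilon^{-3/4}$, so $J=O(k)$.

We prescribe full steps through distinct points $x^0=\hat x,x^1,\dots,x^{2J+4}$. The point $x^2$ is the target, $x^{2J+4}$ is the first slot of cycle $k+1$, and the others are slots of cycle $k$. The parameter $\beta$ is to be doubled on arrival at $x^4,x^6,\dots,x^{2J+2}$. We call these $J$ points and $x^0$ *anchored*. The other points before $x^{2J+4}$ are *free*.

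Let $s_0>\dots>s_{2J+3}$ be equally spaced from $r$ to $(1+q)r/2$, and let $s_{2J+4}=\theta r$. Once the slacks at $x^i$ are known, assign $h_1(x^i)$ and $h_2(x^i)$ so that

$$\rho_1=s_i,\qquad\rho_2=-s_i.$$

By (9), $\rho_3=0$ except at $x^2$ and $x^3$, where $\rho_3=O(k)$.

Put $G_i=y_1(s_i-s_{i+1})$, so that $y_1\varepsilon/k=O(G_i)$. By (11) and (12), we have $\beta/y_1=O(\varepsilon^{1/2})$ throughout, and $\beta/y_1=O(\varepsilon^{5/4})$ before the first doubling. All steps that involve $x^2$ or $x^3$ precede that doubling. Therefore

$$\beta|\rho|^2=o(G_i)\quad\text{at both ends of step } i. \tag{13}$$

Also, $G_i$ exceeds every fixed power of $k$. A superscript $+$ denotes values at the end of a step.

*Case 1: a step from an anchored point.* Let $\bar y=y$ at $x^0$. At the other anchored points let $\bar y=y+\frac\beta2\rho$, where $\beta$ has already been doubled. Choose $\Delta y_2=0$, so that $w_2^+=\mu/y_2$ and $b_2\sim\rho_2$. Determine $b_1$ from $\bar y^Tb=\nabla f^Td$. By (8),

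$$\nabla f-A^T\bar y=0. \tag{14}$$

Since $y_2/y_1\asymp\varepsilon^{3/4}$, we get $b_1=O(\varepsilon^{7/4})$ and $\Delta y_1=O(\beta\varepsilon)$. Hence $w_1\Delta y_1=(w_1y_1)(\Delta y_1/y_1)=O(\varepsilon^3)$, and $w_1^+y_1=\mu(1+O(\varepsilon))$. By (10) and (13),

$$E=(u-\bar y)^Tb\asymp\beta\varepsilon^2,\qquad y^Tb-\nabla f^Td=(y-\bar y)^Tb=o(G_i). \tag{15}$$

*Case 2: a step from a free point.* Choose

$$w_l^+=\mu/(y_l+\beta\rho_l^+),\qquad l=1,2. \tag{16}$$

After a step of either kind, $w_ly_l=\mu(1+O(\varepsilon^{3/4}))$ for $l=1,2$. So (5) gives

$$\Delta y_l=\beta\rho_l^+w_l^+/w_l=\beta\rho_l^+(1+O(\varepsilon^{3/4})),\qquad b_l=\rho_l-\rho_l^++O(\varepsilon^{7/4}).$$

Thus $y_1b_1\sim G_i$ and $y_2b_2=o(G_i)$. By (10) and (13),

$$E\sim G_i,\qquad y^Tb-\nabla f^Td\sim G_i. \tag{17}$$

*The directions.* In both cases $k^{-5}\le|d|=O(k)$, so Lemma 1 applies. We have $A-A^0=O(k^5\varepsilon)$, and both $N$ and $A^TDA$ are $O(k^{10}y_1\varepsilon)$. Hence the data are small.

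*The steplengths.* All ratios $w_l^+/w_l$ are $\asymp1$, except that $w_1^+/w_1\asymp\varepsilon^{1/2}$ at $x^0$. They exceed $1-\kappa=r$, so $\alpha_p=1$.

Over one step, $f$ and the barrier term change by $O(k^2)$. With (13), this gives $\mathcal L(p)-\mathcal L(p^+)\sim G_i$. On the other hand, (2) and (5) yield

$$-\nabla\mathcal L^T\Delta p=(y^Tb-\nabla f^Td)+\rho^T(\beta\rho-\Delta y)+\sum_l(\mu-w_ly_l)\frac{\Delta w_l}{w_l}.$$

The second term is $O(\beta|\rho|^2)$ because $\Delta y=O(\beta\varepsilon)$, and the third is $O(1)$. By (13), (15) and (17), the whole expression is at most $(1+o(1))G_i$. The Armijo test therefore accepts the full step.

*The tests.* At $x^0$, (11) and (14) give $\nu=\theta\varepsilon\le q\varepsilon$. The pure step of Lemma 2 is accepted, and the reset gives the stated $r$ and $\mu$, with $r_\mu=r$. The next trial point has $\nu\ge s_1>qr$, so the algorithm passes to Step 3 and sets $primal=1$.

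At a free point, $|b|=O(|\rho|)$, so (13) and (17) give $-\nabla_x\mathcal L^Td\sim G_i$. Since $|d|$ and $|\rho|$ are $O(k)$, the test of Step 4 fails.

On arrival at $x^4,x^6,\dots,x^{2J+4}$ we have $\nabla_x\mathcal L=0$. This follows from (14), or from Lemma 2 at the last point. By (16), $\nabla_w\mathcal L=(0,0,\varepsilon^2-\mu)$. This vector is nonnegative and $O(\varepsilon^2)$, and $j\le2k$, so both tests of Step 4 hold.

At the first $J$ of these points, $\nu_\mu\ge s_i>qr_\mu$, so $\beta$ is doubled. At the last one, $\nu_\mu=\nu=\theta r=\varepsilon_{k+1}$, so the point is accepted and a reset follows.

The update multiplies $y_1$ and $y_2$ by $1+O(\varepsilon^{3/4})$ and leaves $y_3$ unchanged. The parameter $\beta$ has grown by a factor $\asymp\varepsilon^{-3/4}$, while its lower bound in (4) grows by a factor $\asymp\varepsilon^{-1/2}$. Now (11), (12) and (16) give (4) for cycle $k+1$, with the indices 1 and 2 exchanged. ∎

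We can now assemble the example.

**Theorem 1.** *Let $n\ge1$, and let $C\subset\{x\in\mathbb R^n:|x|\ge3\}$ be closed and nowhere dense. Fix the parameters of the algorithm and numbers $c>0$, $0<a<1$. There is a problem (1) with three constraints, $C^\infty$ data and a strongly convex objective that satisfies (A1)–(A5), and there are initial values $z^0,\beta_0$, for which the following holds, with or without the safeguard $S(c,a)$.*

*(a) At every iterate $N\succeq\lambda_0I$, and no step is backtracked.*

*(b) The sequence of iterates $x$ is unbounded, and its set of limit points is $C\cup\{0\}$.*

*(c) At every point of $C$, $V\ge1$ and $|\nabla V|=1$.*

*(d) The origin is feasible and is not a KKT point. LICQ holds at all other feasible points.*

**Proof.** Choose $z^0$ and $\beta_0$ satisfying (4) for $k=k_0$. Since $\sigma=0$ by Lemma 2, the initialization produces the values $r,\mu,\lambda_d$ in (4). Lemmas 2 and 3 then define an infinite run through distinct points, and this run satisfies (a) and (b).

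In cycle $k$ we have $\|y\|=O(\beta\varepsilon^{-5/4})=O(\beta^{1+5/k})$. For large $k_0$ this gives $c\|y\|^a\le\beta$, so the safeguard never acts.

Next we interpolate. At each point of cycle $k$, take the quadratic polynomial map whose derivatives of orders 0, 1 and 2 are the assigned data minus those of $(0,0,g)$. Multiply it by a fixed cutoff function, scaled to equal 1 near the point and to vanish outside the ball of radius $k^{-5}$. For each $i$, the $C^i$ norms of the terms of cycle $k$ add up to $O(k^{2+5i}\varepsilon_k^{1/5})$, which is summable in $k$.

Adding all these terms to $(0,0,g)$ gives a $C^\infty$ map $h$ with the assigned data. The difference $h-(0,0,g)$ and all its derivatives are bounded, and they vanish outside the balls.

Let $S$ be the closed set consisting of the iterates, $C$ and $0$. Take a $C^\infty$ function $\chi$ that is positive off $S$, vanishes with all its derivatives on $S$, and decays rapidly at infinity together with all its derivatives. A sum of bump functions covering the complement of $S$, with sufficiently small weights, has these properties.

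Replace $(f,h)$ by $(f,h)+\chi\pi$, where $\pi$ is a polynomial map given by Lemma A1 in the Appendix. Choose its coefficients so small that $f$ remains strongly convex, and choose its components for $h_1$ and $h_2$ positive at $0$. No value or derivative on $S$ changes, so the run is the same.

Assumptions (A1) and (A5) are clear. The functions $h_1,h_2$ are bounded, while $h_3$ is bounded above and tends to $-\infty$. This gives (A2).

On $C$ we have $h_1=h_2=0$, $h_3=2-|x|$ and $\nabla h_3=-x/|x|$, which proves (c). At the origin, $h=(0,0,1)$, $A=0$ and $\nabla f=e_1$, so the origin is feasible and is not a KKT point. It is not a local minimizer either: for small $t>0$, the point $-te_1$ is strictly feasible and has a smaller objective value.

Every iterate is infeasible, because one of $\rho_1,\rho_2$ is positive and $\asymp\varepsilon$, whereas $w_1,w_2=O(1/\beta)$. Thus $S$ contains no local minimizer of (1), no strictly feasible point, and no feasible point other than $0$. Lemma A1 now gives (A3), (A4) and the rest of (d). ∎

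**Remark 1.** The proof of Theorem 1 in [9] treats runs that end in pure steps, runs attracted to a minimizer, and runs whose multipliers are eventually frozen. The run above is of none of these kinds.

## 6. Convergence analysis

In this section only (A1) and (A2) are assumed. A *phase* is a maximal sequence of iterations that pass through Step 3 with no acceptance between them. During a phase $y$ and $\mu$ are fixed. Along a run $\mu$ never increases and $\beta$ never decreases, so $\beta\ge2m\mu$.

The next lemma is a quantitative form of the argument given in [9] for frozen multipliers.

**Lemma 4.** *Let a phase start at $(\bar x,\bar w,y)$ with residual $\bar\rho$ and penalty parameter $\beta_1$. All its iterates satisfy*

$$|\rho|^2\le K\left(\frac{1+f(\bar x)-\bar f+\mu\sum_l\log^+(1/\bar w_l)}{\beta_1}+|\bar\rho|^2+\frac{|y|^2}{\beta_1^2}\right),$$

*where $K$ depends only on the problem and on the initial value of $\mu$.*

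**Proof.** Since $w>0$, we have $-\min_lh_l\le|\rho|$. So (A2) gives $\log w_l\le(|\rho|+C_0)^2+|\rho|$ for every $l$. For an index attaining $\min_lh_l$, it gives $w_l\le C_0+|\rho|$. Hence, for some constant $C_1$,

$$\sum_l\log w_l\le(m-\tfrac12)|\rho|^2+C_1.$$

Put $\beta_*=(1-\frac1{4m})\beta_1$, and let $\mathcal L_*$ denote $\mathcal L$ with penalty parameter $\beta_*$. Since $\mu\le\beta_1/(2m)$,

$$\mathcal L_*\ge\bar f-\mu C_1-|y||\rho|+\frac{\beta_1}{8m}|\rho|^2\ge\bar f-\mu C_1-\frac{2m|y|^2}{\beta_1}=:\ell.$$

The quantity

$$\frac{\mathcal L-\ell}{\beta-\beta_*}=\frac{\mathcal L_*-\ell}{\beta-\beta_*}+\frac{|\rho|^2}2$$

increases neither in an Armijo step nor when $\beta$ is doubled. So $|\rho|^2/2$ never exceeds its initial value $4m(\mathcal L(\bar x,\bar w)-\ell)/\beta_1$. Expanding this value gives the bound. ∎

**Theorem 2.** *Assume (A1) and (A2), and consider an infinite run, with or without a safeguard.*

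*(a) At least one limit point of the iterates $x$ is stationary for the violation.*

*(b) The primal iterates are bounded if MFCQ holds at all feasible points, or if $S(c,a)$ is used with $a\ge1$.*

*(c) If infinitely many points are accepted, and either MFCQ holds at all feasible points or $S(c,a)$ is used with $a>1$, then all primal limit points are feasible.*

**Proof.** By (A2), a bound on $\rho$ gives a bound on $(x,w)$. We always have $r_\mu\le2r$, so accepted points satisfy $\nu\le3r$.

*Case 1: infinitely many points are accepted.* If there were only finitely many resets, then $r_\mu\to0$. Accepted points would eventually satisfy $\nu\le r_\mu+\delta r\le qr$, which forces a reset. Hence $r\to0$. The accepted primal points are therefore bounded and their limit points are feasible, which proves (a).

After each reset $\lambda_d\le2r$, so $\beta_1\to\infty$ if there are infinitely many phases. Under MFCQ the accepted multipliers are bounded. Otherwise a limit of $y/|y|$ would give a vanishing nonnegative combination of active gradients at a feasible point. Under $S(c,a)$ we have $\|y\|\le(\beta_1/c)^{1/a}$. Thus $|y|/\beta_1$ is bounded in the setting of (b), and tends to zero in the setting of (c).

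It remains to bound the logarithmic term in Lemma 4. At the latest acceptance in Step 5, if there was one, Step 4 gave $w_l\ge\delta\mu/\hat y_l$ with $|\hat y|=O(\beta_1)$. At most $O(\log(1/r))$ pure steps have been taken in all, and each multiplied $w_l$ by at least $\min\{0.05,r\}$. Since $\mu=r^2$ for small $r$,

$$\mu\log^+(1/\bar w_l)=O\big(r^2\log^2(1/r)+r^2\log\beta_1\big)=o(\beta_1).$$

Lemma 4 now gives $|\rho|^2\le K|y|^2/\beta_1^2+o(1)$ throughout the phases. This proves (b) and (c).

*Case 2: finitely many points are accepted.* The last phase is infinite, and it is bounded by Lemma 4. This proves (b).

Suppose that $\beta$ is doubled infinitely often. At the points of doubling, $\nabla\mathcal L$ is bounded. Dividing (2) by $\beta$ shows that each of their limit points satisfies $A^T\rho=0$, $\rho\ge0$ and $w\rho=0$. Thus $\rho=\max\{-h,0\}$, and the point is stationary for the violation.

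Otherwise $\mathcal L$ is eventually fixed, and the iterates stay in a compact set on which $w>0$. Eliminating $\Delta y$ from (3) gives $M\Delta p=-\nabla\mathcal L$, where

$$M=\begin{bmatrix}H+\lambda_pI+\beta A^TA&-\beta A^T\\-\beta A&\operatorname{diag}(y/w)+\beta I\end{bmatrix}.$$

These matrices are bounded, and the Schur complement of the lower right block is $N+\lambda_pI\succeq\lambda_0I$. They are therefore uniformly positive definite, and the initial steplengths are bounded away from zero. The standard argument for the Armijo rule [2, Section 1.2] gives $\nabla\mathcal L\to0$.

Eventually Step 4 can fail only through the inequality $\|\nabla\mathcal L\|>\tau\|\rho\|$. It does fail from some point on, so $\rho\to0$. This proves (a). ∎

Theorems 1 and 2 together determine the exponent that a safeguard needs.

**Corollary 1.** *Let $c,a>0$. The safeguard $S(c,a)$ guarantees bounded primal iterates, for all problems satisfying (A1)–(A5) and all admissible initial values, if and only if $a\ge1$.*

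## 7. Concluding remarks

Under (A1)–(A5), the method of [9] has at least one limit point that is stationary for the violation. It may have only one, and that point need not be a KKT point. Decrease of the residual and uniform positive definiteness of $N$ do not control $\|y\|/\beta$, and this ratio governs how far a phase can stray.

The example has limits. Its constraints are smooth but not analytic, and it uses a particular starting point and a large $\beta_0$. The residual tends to zero along the accepted points, so a positive stopping tolerance would end the run. We do not know whether the same behavior occurs for analytic data or on an open set of starting points. We also do not know whether Theorem 2(c) holds for $a=1$.

## 8. Appendix

The following is a standard transversality argument, in the spirit of [12].

**Lemma A1.** *Let $S\subset\mathbb R^n$ be closed, and let $f,h,\chi$ be $C^\infty$ with $\chi>0$ off $S$. For almost every polynomial map $\pi:\mathbb R^n\to\mathbb R^{1+m}$ of degree at most 3, the problem with data $(f,h)+\chi\pi$ satisfies LICQ at all feasible points outside $S$. It also satisfies the conditions in (A3) and (A4) at all local minimizers outside $S$.*

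**Proof.** In the space of third-order Taylor coefficients of $(f,h)$ at a point, consider the following conditions. Here $I$ is an index set and $\xi$ is a unit vector.

1. $h_I=0$ and $A_I^T\lambda=0$ for a unit vector $\lambda$.
2. $h_I=0$ and $\nabla f=A_I^T\lambda$, where some component of $\lambda$ is zero.
3. $h_I=0$, $\nabla f=A_I^T\lambda$, $A_I\xi=0$ and $(\nabla^2f-\sum_{l\in I}\lambda_l\nabla^2h_l)\xi=A_I^T\zeta$ for some $\lambda,\xi,\zeta$.
4. $h>0$, $\nabla B_\mu=0$, $\nabla^2B_\mu\xi=0$ and $\nabla^3B_\mu[\xi,\xi,\xi]=0$ for some $\mu>0$ and $\xi$.

For fixed parameters, these impose $|I|+n$, $|I|+n$, $2|I|+2n$ and $2n+1$ independent equations, respectively. The parameters range over sets of dimension $|I|-1$, $|I|-1$, $2|I|+n-1$ and $n$. So the coefficients satisfying at least one condition form a semialgebraic set $\Sigma$ of codimension at least $n+1$.

For $x\notin S$, the map from $\pi$ to the Taylor coefficients of $(f,h)+\chi\pi$ at $x$ is an affine isomorphism. Hence the pairs $(x,\pi)$ mapped into $\Sigma$ form a finite union of manifolds of dimension less than that of the space of $\pi$. Their projection to that space has measure zero.

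Take $\pi$ outside this projection. Excluding condition 1 gives LICQ, so local minimizers satisfy the first- and second-order necessary conditions. Excluding conditions 2 and 3 then gives strict complementarity and a positive definite reduced Hessian. Finally, at a local minimizer of $B_\mu$, the third derivative vanishes along every null vector of the Hessian. Excluding condition 4 therefore makes that Hessian positive definite. ∎

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez and M. L. Schuverdt, *On augmented Lagrangian methods with general lower-level constraints,* SIAM Journal on Optimization, 18, 1286–1309, 2007.

[2] D. P. Bertsekas, *Nonlinear Programming,* 2nd edition, Athena Scientific, 1999.

[3] E. G. Birgin, A. De Marchi and P. Mehlitz, *Elastically safeguarded augmented Lagrangian methods,* arXiv:2607.02697, 2026.

[4] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization,* Math. Programming, 195, 553–603, 2022.

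[5] R. H. Byrd, M. Marazzi and J. Nocedal, *On the convergence of Newton iterations to non-stationary points,* Math. Programming, 99, 127–148, 2004.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems,* SIAM Journal on Optimization, 20, 2833–2852, 2010.

[7] L. Chen and D. Goldfarb, *Interior-point $\ell_2$-penalty methods for nonlinear programming with strong global convergence properties,* Math. Programming, 108, 1–36, 2006.

[8] A. R. Conn, N. I. M. Gould and Ph. L. Toint, *A globally convergent augmented Lagrangian algorithm for optimization with general constraints and simple bounds,* SIAM Journal on Numerical Analysis, 28, 545–572, 1991.

[9] I. Griva, D. F. Shanno, R. J. Vanderbei and H. Y. Benson, *Global convergence of a primal-dual interior-point method for nonlinear programming,* Algorithmic Operations Research, 3, 12–29, 2008.

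[10] G. Haeser, O. Hinder and Y. Ye, *On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods,* Math. Programming, 186, 257–288, 2021.

[11] C. Kanzow and D. Steck, *An example comparing the standard and safeguarded augmented Lagrangian methods,* Operations Research Letters, 45, 598–603, 2017.

[12] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming,* Mathematics of Operations Research, 4, 425–430, 1979.

[13] G. Sporre and A. Forsgren, *Relations between divergence of multipliers and convergence to infeasible points in primal-dual interior methods for nonconvex nonlinear programming,* Technical Report TRITA-MAT-2002-OS7, Royal Institute of Technology, 2002.

[14] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming,* Math. Programming, 88, 565–574, 2000.
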